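# A Short Proof of the Convergence Rate for Ensembles of Predictive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ensemble of predictive processes (EPP) fits a low-rank Gaussian process with $m$ support points in each of $K$ subregions. Bianco and Klein (2026) state that its squared error is $O_p(n^{-(1-\alpha)(1-1/\gamma)})$ when the covariance eigenvalues decay like $j^{-\gamma}$, $K$ is of order $n^\alpha$, and $m$ is of order $n^{(1-\alpha)2/\gamma}$. We give a short proof of this rate. Adding the test location to the sample reduces the risk to the kriging variance of the inducing points, and Plancherel's identity bounds that variance. The result holds in expectation and needs no condition on the eigenfunctions. For $\gamma\le5/2$ and Matérn smoothness $\nu>3/4$, we add no assumption. For general $\gamma$, we assume a cone condition that is uniform over subregions. Some addition is necessary: we show that the statement as printed fails for every $\gamma>3$.

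**Keywords:** Energy distance; Gaussian process; leave-one-out; spatial partitioning; support points.

## 1 Introduction

Gaussian processes (GPs) are a standard tool for spatial prediction. We consider observations

$$
y_i=w(s_i)+\varepsilon_i,\qquad s_i\in\mathcal S\subset\mathbb R^2,\quad i=1,\dots,n,
$$

where $w$ is a centered GP whose Matérn covariance $c$ has variance $\eta^2$ and smoothness $\nu$. The errors $\varepsilon_i\sim N(0,\tau^2)$ are independent, with $\tau^2>0$. The target is $\mu_0=w$. Exact prediction costs $O(n^3)$ operations, which has led to global and local approximations.

Global methods include the predictive process (PP) of Banerjee et al. (2008), which conditions $w$ on $m$ inducing points. Song et al. (2025) derive its convergence rate when these are the support points (SPs) of Mak and Joseph (2018). Their argument assumes bounds on products of eigenfunctions. It builds on the smoothing-spline theory of Gu (2013) and Ma et al. (2015), and on Mak and Joseph's bound for the energy distance. For variational approximations, Burt et al. (2020) control the error by the trace of the residual covariance, a quantity that also appears below.

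Local methods fit one model per subregion. Mücke (2019) combines them with random inducing points in kernel ridge regression. The EPP of Bianco and Klein (2026) combines them with SPs, and their Theorem 1 extends the rate of Song et al. to the ensemble. We have not seen the supplement containing their proof, so our point of comparison is the single-PP argument just described.

This paper makes three contributions:

1. We bound the risk of any EPP by an exchangeability argument, adapted from Zhang (2003) and Mourtada and Rosasco (2022). It requires no concentration inequality and no control of the local sample sizes or local eigenfunctions.
2. We bound the kriging variance of SPs directly. Together with the first bound, this gives the rate without using any result on PPs or SPs.
3. We give a counterexample to the theorem as printed. It explains why we cannot recover that statement in all cases, and why we add a condition when $\gamma>5/2$.

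Section 2 treats PPs and SPs. Section 3 states the theorem and the counterexample, and Section 4 concludes. All proofs are in the Supplementary Material at the end.

## 2 Spatial predictive processes

Given inducing points $z_1,\dots,z_m$, the PP replaces $w(s)$ by $\tilde w(s)=\mathbb E[w(s)\mid w(z_1),\dots,w(z_m)]$. The residual $r=w-\tilde w$ has the *kriging variance*

$$
v(s)=\min_{b}\mathbb E\Big(w(s)-\sum_l b_lw(z_l)\Big)^2
=\min_b\int_{\mathbb R^2}\Big|1-\sum_l b_le^{i\omega\cdot(z_l-s)}\Big|^2g(\omega)\,d\omega, \tag{1}
$$

where $g(\omega)\asymp(1+|\omega|)^{-2\nu-2}$ is the Matérn spectral density. Supplementary Material A gives the predictive mean.

**Assumption 1.** The locations are drawn independently from a probability measure $F$ on the compact set $\mathcal S$, independently of $w$ and the errors. On $\mathcal S$, we have $c(s,t)=\sum_{j\ge1}\lambda_j\phi_j(s)\phi_j(t)$, with $\phi_j$ orthonormal in $L^2(F)$ and $\lambda_j\le\beta j^{-\gamma}$ for some $\beta>0$ and $\gamma>1$.

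This is part (B) of Assumption 1 in Bianco and Klein (2026). We omit their part (A), on the boundary of $\mathcal S$. We also omit their part (C), which asks that $\int\phi_i^2\phi_j^2\,dF$ be bounded and that $\phi_i\phi_j\in H^{3/2}(\mathcal S)$.

To compare $\gamma$ with $\nu$, we use a classical fact: for Lebesgue measure on a disc, $\lambda_j\asymp j^{-(\nu+1)}$ (Widom, 1963). By the min–max principle, eigenvalues increase with the measure. Hence $\gamma=\nu+1$ is admissible whenever $F$ has a bounded density, and

$$
\gamma\le\nu+1\quad\text{whenever } F \text{ dominates a positive multiple of Lebesgue measure on some disc.} \tag{2}
$$

### 2.1 Choosing the inducing points

Let $G$ be a probability measure carried by a set $\mathcal R\subset\mathcal S$ of diameter $D$. Its SPs minimize the energy distance

$$
\mathcal E=-\iint|s-t|\,d\sigma(s)\,d\sigma(t)=\frac1{2\pi}\int_{\mathbb R^2}\frac{|\hat\sigma(\omega)|^2}{|\omega|^3}\,d\omega,
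\qquad \sigma=G-\frac1m\sum_{l=1}^m\delta_{z_l}. \tag{3}
$$

The second expression is the standard Fourier form (Székely and Rizzo, 2013). The minimization may be over $\mathcal R$ or over the plane.

We call $(\mathcal R,G)$ *$(\vartheta,a)$-regular* if $D>0$ and every $s\in\mathcal R$ is the vertex of a circular sector, of angle $\vartheta$ and radius $aD$, on which $G\ge aD^{-2}\,\mathrm{Leb}$. This is a scale-free interior cone condition.

### 2.2 Accuracy of PPs with SPs

**Proposition 1.** *Let $v$ be the kriging variance of $m$ SPs of $G$.*

*(i) If $\nu>3/4$, then $\int v\,dG\lesssim m^{-3/4}$.*

*(ii) If $(\mathcal R,G)$ is $(\vartheta,a)$-regular, then $\sup_{\mathcal R}v\lesssim m^{-3\nu/5}$.*

*The constants depend only on $c$, on $\operatorname{diam}\mathcal S$ and, in (ii), on $(\vartheta,a)$.*

The proof is in Supplementary Material B.1.

## 3 Ensemble of predictive processes

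**Definition 1** (EPP; Bianco and Klein, 2026). Let $\mathcal S_1,\dots,\mathcal S_K$ be subregions of positive probability, and put $F_k=F(\,\cdot\mid\mathcal S_k)$. Let $\mu_k$ be the predictive mean of the PP that uses $m$ SPs of $F_k$ and the observations in $\mathcal S_k$. The EPP mean is

$$
\mu_{K,m}(s)=\sum_{k=1}^K\pi_k(s)\mu_k(s),
$$

where the weights $\pi_k\ge0$ sum to one and $\pi_k$ vanishes outside $\mathcal S_k$.

The subregions, weights and SPs may depend on $n$ and $F$, but not on the sample. We write $v_k$ for the kriging variance of the $k$th set of SPs.

### 3.1 Spatial partitioning

**Assumption 2.** The subregions cover $\mathcal S$, possibly with overlap, and $\max_kF(\mathcal S_k)=O(1/K)$.

**Assumption 3.** All pairs $(\mathcal S_k,F_k)$ are $(\vartheta,a)$-regular, with $\vartheta,a>0$ independent of $k$ and $n$.

Assumption 2 is that of Bianco and Klein. Assumption 3 is new, and only one case of the theorem uses it. For $K=1$, it follows from their cone condition on $\mathcal S$ and a density bounded away from zero.

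Assumption 3 also covers their partitioning scheme, in which $\mathcal S_k$ is the $\delta$-neighborhood in $\mathcal S$ of a Voronoi cell. Suppose that $\mathcal S$ is convex, the density is bounded away from zero, $\delta\asymp K^{-1/2}$, and Assumption 2 holds. Then $\mathcal S_k$ is convex and contains a disc of radius $\gtrsim\delta$. Its area is $\gtrsim\delta\operatorname{diam}\mathcal S_k$ and also $\lesssim1/K$, so $\operatorname{diam}\mathcal S_k\asymp\delta$. The convex hull of the disc and any $s\in\mathcal S_k$ contains the required sector, on which $F_k\gtrsim K\,\mathrm{Leb}$.

### 3.2 Theoretical properties

Let $\alpha\in[0,1)$, $K\lesssim n^\alpha$ and $m\gtrsim n^{(1-\alpha)2/\gamma}$. Bianco and Klein write $m=O(n^{(1-\alpha)2/\gamma})$ for the order of $m$; it is the lower bound that matters.

**Theorem 1.** *Let Assumptions 1–2 hold. Suppose that either*

*(a) $\gamma\le5/2$ and $\nu>3/4$, or*

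*(b) Assumption 3 holds.*

*Then*

$$
\mathbb E\|\mu_{K,m}-\mu_0\|_{L^2(F)}^2=O\big(n^{-(1-\alpha)(1-1/\gamma)}\big).
$$

*In particular, the squared error is $O_p$ of the same order.*

The theorem follows from Proposition 1 and the next bound, which holds for any fixed inducing points.

**Proposition 2.** *Let $\kappa=1+\eta^2/\tau^2$. Under Assumption 1, for every integer $J\ge1$,*

$$
\mathbb E\|\mu_{K,m}-\mu_0\|_{L^2(F)}^2\le\frac{\kappa\tau^2KJ}{n+1}+\kappa\sum_{j>J}\lambda_j+\kappa^2\sum_{k=1}^K\int_{\mathcal S_k}v_k\,dF .
$$

Proposition 2 and Theorem 1 are proved in Supplementary Material B.2 and B.3.

**Theoretical and practical implications.** The three terms are the cost of estimating $J$ coefficients per subregion, the cost of ignoring the other coefficients, and the cost of the inducing points. The restriction $\gamma>2$ of the original theorem is not needed. When $\gamma>2$, the condition $\nu>3/4$ is automatic for every design covered by (2). Case (a) includes the uniform design on a square with $\nu=3/2$ and $\gamma=5/2$, for any partition satisfying Assumption 2.

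### 3.3 Limitations for arbitrary partitions

Assumption 2 restricts the mass of a subregion but not its shape. SPs can ignore a remote part of a subregion whose relative mass is well below $1/m$. For smooth processes, the error on such parts exceeds the claimed rate.

**Proposition 3.** *Let $\mathcal S=[0,1]^2$, and let $F$ have any density bounded away from zero and infinity. Let $\gamma=\nu+1>3$, $\alpha=3/4$ and $m\asymp n^{(1-\alpha)2/\gamma}$. There are disjoint partitions with $K\asymp n^\alpha$ that satisfy Assumption 2 and for which, with indicator weights,*

$$
\|\mu_{K,m}-\mu_0\|_{L^2(F)}^2\ne O_p\big(n^{-(1-\alpha)(1-1/\gamma)}\big).
$$

The proof is in Supplementary Material B.4.

These designs satisfy Bianco and Klein's conditions (A) and (B). They satisfy (C) for every pair $i,j$, because each $\phi_j$ belongs to the algebra $H^{\nu+1}(\mathcal S)$. Requiring (C) uniformly in $i,j$ could save the original statement for $\gamma>3$ only by excluding all of these designs, including the uniform one.

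| Subregions | Smoothness | Rate $n^{-(1-\alpha)(1-1/\gamma)}$ |
|---|---|---|
| Assumptions 2–3 | any $\gamma>1$ | holds, by Theorem 1(b) |
| Assumption 2 only | $\gamma\le5/2$, $\nu>3/4$ | holds, by Theorem 1(a) |
| Assumption 2 only | $\gamma>3$ | can fail, by Proposition 3 |
| Assumption 2 only | remaining cases | not settled here |

*Table 1: Validity of the EPP rate under Assumption 1.*

## 4 Discussion

The EPP rate follows from two separate estimates: an exchangeability bound for the sampling error and a Fourier bound for the inducing points. Neither requires regularity of the eigenfunctions.

Without Assumption 3, we leave two cases of the original statement open. One is $5/2<\gamma\le3$. The other is $2<\gamma\le5/2$ with $\nu\le3/4$, which by (2) concerns only degenerate designs. Improving the exponent $3/4$ in Proposition 1(i) to $1$, for $\nu>1$, would settle the first case for those $\nu$. Another natural question is to allow partitions and SPs computed from the training locations, which would break the exchangeability used here.

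# Supplementary Material

## A The predictive mean

Fix a subregion $\mathcal S_k$ and delete repeated inducing points. Let $w_m$ be the vector of values of $w$ at these points, $C_{mm}$ its covariance matrix, and $c_m(s)$ the column vector of its covariances with $w(s)$. Put $\psi(s)=C_{mm}^{-1/2}c_m(s)$ and $\zeta=C_{mm}^{-1/2}w_m$. Then

$$
w(s)=\psi(s)^\top\zeta+r(s),\qquad |\psi(s)|^2\le\eta^2,
$$

and $\zeta\sim N(0,I)$ is independent of $r$. The PP mean is the ridge predictor

$$
\mu_k(s)=\psi(s)^\top A^{-1}\sum_{i=1}^nx_iy_i,\qquad
x_i=\mathbb I(s_i\in\mathcal S_k)\,\psi(s_i),\qquad
A=\tau^2I+\sum_{i=1}^nx_ix_i^\top. \tag{4}
$$

## B Proofs

### B.1 Proof of Proposition 1

The ingredients are classical. Step 1 is stratified sampling, which Colasanto et al. (2026) use to obtain the sharp energy rate for Ahlfors regular measures. Step 2 is the Fourier approach to disc discrepancy (Beck, 1987). Step 4 uses local polynomial reproduction as in Wu and Schaback (1993).

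*Step 1: SPs have small energy.* Let $q=\lceil\sqrt m\,\rceil$. Cut a $D\times D$ square containing $\mathcal R$ into at most $q$ vertical slabs, with $G$-masses in $\{1/m,\dots,q/m\}$. Cut each slab horizontally into boxes of mass $1/m$. Mass on a cutting line is shared as needed. This gives $G=m^{-1}\sum_lG_l$, where $G_l$ is a probability measure on the $l$th box. The widths of the boxes sum to at most $qD$, and so do their heights.

Draw $z_l,z_l'\sim G_l$, all independently. The measures $G_l-\delta_{z_l}$ are independent and centered, so the cross terms in (3) have mean zero. Thus

$$
\mathbb E\,\mathcal E=m^{-2}\sum_l\mathbb E|z_l-z_l'|\le2qD\,m^{-2}.
$$

SPs do at least as well, so they satisfy $\mathcal E\le4Dm^{-3/2}$.

*Step 2: discrepancy of discs.* Let $B(x,t)$ denote an open disc. The Fourier transform of the indicator of $B(0,t)$ is $2\pi tJ_1(t|\omega|)/|\omega|$, and the Bessel function satisfies $J_1(u)^2\lesssim1/u$. The squared transform is therefore $\lesssim t|\omega|^{-3}$. Plancherel's identity and (3) give

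$$
\int_{\mathbb R^2}\sigma\big(B(x,t)\big)^2dx\lesssim t\,\mathcal E\lesssim tDm^{-3/2}. \tag{5}
$$

On a disc containing no SP, $\sigma$ equals $G$.

*Step 3: proof of (i).* Let $d(s)$ be the distance from $s$ to the nearest SP, and let $t\le1$. A disc of radius $t$ that meets $\{d\ge2t\}$ contains no SP. Apply Fubini's theorem, then the Cauchy–Schwarz inequality over the bounded set of centers within distance $1$ of $\mathcal S$:

$$
\pi t^2\,G(d\ge2t)=\int G\big(B(x,t)\cap\{d\ge2t\}\big)\,dx\lesssim t^{1/2}m^{-3/4}.
$$

Choose $p$ with $3/2<p<\min(2,2\nu)$, so that $\int|\omega|^pg(\omega)\,d\omega<\infty$. Using only the nearest SP in (1), together with $v\le\eta^2$, gives $v\lesssim\min(1,d)^p$. Hence

$$
\int v\,dG\lesssim\int_0^1u^{p-1}G(d\ge u)\,du\lesssim m^{-3/4}\int_0^1u^{p-5/2}\,du\lesssim m^{-3/4}.
$$

*Step 4: proof of (ii).* Suppose that a disc $B(x_0,2t)$ inside one of the sectors contains no SP. Then $\sigma(B(x,t))\ge a\pi t^2/D^2$ for all $x\in B(x_0,t)$. By (5), $t^6D^{-4}\lesssim tDm^{-3/2}$, that is,

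$$
t\lesssim Dm^{-3/10}. \tag{6}
$$

Fix an integer $N>\nu$. In the interior of the unit sector of angle $\vartheta$, choose a unisolvent set for polynomials of degree less than $N$. The Lagrange weights for evaluation at the vertex depend continuously on these nodes. They therefore stay bounded when each node moves within a small fixed disc contained in the sector.

Given $s\in\mathcal R$, scale this configuration by $h=C_1Dm^{-3/10}$ and place it in the sector at $s$. It fits once $m\ge m_0$, where $m_0$ depends only on $C_1$ and $a$. For a large enough constant $C_1$, (6) puts an SP in each scaled disc. We obtain SPs $z_l$ within distance $h$ of $s$, and weights with $\sum_l|b_l|\lesssim1$, such that $\sum_lb_lP(z_l)=P(s)$ for all polynomials $P$ of degree less than $N$.

Taylor's formula now gives $|1-\sum_lb_le^{i\omega\cdot(z_l-s)}|\lesssim\min(1,h|\omega|)^N$. By (1),

$$
v(s)\lesssim\int_{\mathbb R^2}\min(1,h|\omega|)^{2N}|\omega|^{-2\nu-2}\,d\omega\lesssim h^{2\nu}\lesssim m^{-3\nu/5}.
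$$

For $m<m_0$, use $v\le\eta^2$. ∎

### B.2 Proof of Proposition 2

Draw an independent test location $s_0\sim F$. By convexity, the risk is at most $\sum_k\mathbb E[\pi_k(s_0)(\mu_k(s_0)-w(s_0))^2]$.

Fix $k$, and extend the notation of (4) to $i=0$. Put $r_i=\mathbb I(s_i\in\mathcal S_k)\,r(s_i)$ and $b=A^{-1}\sum_{i=1}^nx_ir_i$. When $s_0\in\mathcal S_k$,

$$
\mu_k(s_0)-w(s_0)=x_0^\top A^{-1}\Big(\sum_{i=1}^nx_i\varepsilon_i-\tau^2\zeta\Big)+(x_0^\top b-r_0).
$$

Given the locations, the two terms are independent and centered, and the first has variance $\tau^2x_0^\top A^{-1}x_0$. The $k$th summand is therefore at most

$$
\tau^2\,\mathbb E\big[\pi_k(s_0)\,x_0^\top A^{-1}x_0\big]+\mathbb E(r_0-x_0^\top b)^2. \tag{7}
$$

We bound both terms by adding $s_0$ to the sample.

*First term.* Let $u_i=\sqrt{\pi_k(s_i)}\,x_i$ and $M=\sum_{i=0}^nu_iu_i^\top$. Since $\pi_k\le1$ and $u_0u_0^\top\preceq\eta^2I$, we have $\tau^2I+M\preceq\kappa A$. By exchangeability of $u_0,\dots,u_n$, the first term of (7) is at most

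$$
\kappa\tau^2\,\mathbb E\big[u_0^\top(\tau^2I+M)^{-1}u_0\big]=\frac{\kappa\tau^2}{n+1}\,\mathbb E\operatorname{tr}\big[M(\tau^2I+M)^{-1}\big].
$$

The nonzero eigenvalues of $M$ are those of the Gram matrix $(u_i^\top u_l)_{i,l}$. This matrix is dominated by $\big(\sqrt{\pi_k(s_i)\pi_k(s_l)}\,c(s_i,s_l)\big)_{i,l}$, because the difference is the covariance matrix of the weighted residuals.

Splitting the Mercer series at $J$ writes the larger matrix as a matrix of rank at most $J$ plus a positive semidefinite remainder $\Gamma$. By Weyl's inequality, the eigenvalues of $M$ beyond the $J$th sum to at most $\operatorname{tr}\Gamma$. Hence

$$
\operatorname{tr}\big[M(\tau^2I+M)^{-1}\big]\le J+\frac{\operatorname{tr}\Gamma}{\tau^2},
\qquad
\mathbb E\operatorname{tr}\Gamma=(n+1)\sum_{j>J}\lambda_j\int\pi_k\phi_j^2\,dF.
$$

Summing over $k$ and using $\sum_k\pi_k=1$ gives the first two terms of the proposition.

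*Second term.* Let $b^+$ minimize $\sum_{i=0}^n(r_i-x_i^\top b')^2+\tau^2|b'|^2$ over $b'$. Its normal equation reads $A(b^+-b)=x_0(r_0-x_0^\top b^+)$. Consequently,

$$
r_0-x_0^\top b=(1+x_0^\top A^{-1}x_0)(r_0-x_0^\top b^+),
$$

and the first factor is at most $\kappa$. Comparing $b^+$ with $b'=0$ gives $\sum_{i=0}^n(r_i-x_i^\top b^+)^2\le\sum_{i=0}^nr_i^2$. The pairs $(x_i,r_i)$ are exchangeable, so

$$
\mathbb E(r_0-x_0^\top b)^2\le\kappa^2\,\mathbb E r_0^2=\kappa^2\int_{\mathcal S_k}v_k\,dF .
$$

Summing over $k$ gives the last term. ∎

### B.3 Proof of Theorem 1

Take $J=\lceil n^{(1-\alpha)/\gamma}\rceil$ in Proposition 2. Both $KJ/n$ and $\sum_{j>J}\lambda_j\lesssim J^{1-\gamma}$ are $O(n^{-(1-\alpha)(1-1/\gamma)})$.

In case (a), $3/4\ge(\gamma-1)/2$. In case (b), (2) gives $3\nu/5\ge(\gamma-1)/2$. In either case, Proposition 1 yields $\int v_k\,dF_k\lesssim m^{-(\gamma-1)/2}$, uniformly in $k$. Since $\sum_kF(\mathcal S_k)=O(1)$,

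$$
\sum_k\int_{\mathcal S_k}v_k\,dF\lesssim m^{-(\gamma-1)/2}\lesssim n^{-(1-\alpha)(1-1/\gamma)}.
$$

Markov's inequality gives the bound in probability. ∎

### B.4 Proof of Proposition 3

The proof of Theorem 1 does not use this section. Here $m\asymp n^{1/(2\gamma)}$, and the claimed rate is of order $m^{-\nu/2}$. As $\nu>2$, we can fix $\epsilon>0$ with $1+(2\nu+1)\epsilon<\nu/2$. Put $\ell=m^{-1-\epsilon}$ and $h=m^{-\epsilon}$.

*The partition.* Divide $\mathcal S$ into $q^2\asymp n^{3/4}$ equal squares, with $q$ a multiple of $4$. Remove the strip $T=[3/4,1]\times[0,\ell]$ from these squares, and discard any square left with zero area. Cut $T$ horizontally into $q^2/4$ equal strips $T_k$. Attach one strip $T_k$ to each square $Q_k$ in $[0,1/4]\times[0,1]$.

Assumption 2 holds. The subregions $\mathcal S_k=Q_k\cup T_k$ satisfy $F_k(T_k)\lesssim\ell$, and we consider only these below.

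*The SPs stay near $Q_k$.* By (3), $\sqrt{\mathcal E}$ is a norm of $\sigma$. Also, the energy distance between any $G$ and $\delta_z$ is at most $2\int|s-z|\,dG(s)$. Placing all $m$ points at the center of $Q_k$ therefore gives $\sqrt{\mathcal E}\lesssim q^{-1/2}+\ell$. Since $\gamma>3$, this is $o(1/m)$, so the SPs have $\mathcal E=o(m^{-2})$.

Suppose that an SP lay at distance at least $1/8$ from $Q_k$. For large $n$, every disc of radius $1/16$ containing it would have $|\sigma|\ge1/m-F_k(T_k)\ge1/(2m)$. The first inequality in (5) would then give $\mathcal E\gtrsim m^{-2}$, a contradiction. All these SPs thus lie within $1/8$ of $[0,1/4]\times[0,1]$.

*The predictor is smooth on $T_k$.* Let $\chi$ be a fixed smooth function with compact support in the half-plane of first coordinate at most $1/2$, and equal to one on the neighborhood just found. Let $\mathcal H$ be the reproducing kernel Hilbert space of $c$, which is $H^{\nu+1}(\mathbb R^2)$ with an equivalent norm.

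The predictor $\mu_k$ is a linear combination of the functions $c(\cdot,z_l)$, so $\mu_k(s)=\langle\mu_k,\chi\,c(s,\cdot)\rangle_{\mathcal H}$. The coordinates of $\psi$ are orthonormal in $\mathcal H$. Comparing the ridge solution (4) with zero therefore gives $\|\mu_k\|_{\mathcal H}\le|y|/\tau=O_p(\sqrt n)$. The kernel is smooth off the diagonal, so the derivatives of $\mu_k$ of any fixed order are $O_p(\sqrt n)$ on $T_k$, uniformly in $k$.

Let $\Delta$ be the $N$th horizontal forward difference with step $h$, and let $T'=[3/4,7/8]\times[0,\ell]$. For large $n$, a difference starting in $T'$ stays in one strip $T_k$. For a sufficiently large fixed $N$, we obtain

$$
\sup_{T'}|\Delta\mu_{K,m}|=O_p(h^N\sqrt n)=o_p(h^\nu).
$$

*The process is rougher.* Restricting the spectral integral to $h\omega\in[1,2]^2$ shows that

$$
\operatorname{Var}\Delta w(s)=\int|e^{ih\omega_1}-1|^{2N}g(\omega)\,d\omega\gtrsim h^{2\nu}.
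$$

Hence there is $c_0>0$ with $\mathbb P(|\Delta w(s)|\le c_0h^\nu)\le1/4$ for every $s$. By Markov's inequality, with probability at least $1/2$, we have $|\Delta w|>c_0h^\nu$ on at least half of $T'$.

Finally, $\int_{T'}(\Delta f)^2\le4^N\int_Tf^2$ for any function $f$. With probability at least $1/2-o(1)$, it follows that

$$
\|\mu_{K,m}-w\|_{L^2(F)}^2\gtrsim\ell h^{2\nu}=m^{-1-(2\nu+1)\epsilon}.
$$

By the choice of $\epsilon$, the ratio of this bound to $m^{-\nu/2}$ tends to infinity. ∎
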